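\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\W}{\mathcal W}

\begin{document}

\title{A Short Proof of the Uniqueness Condition for the Energy-Efficiency Game in MIMO Interference Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the game in which every link of a multi-input multi-output (MIMO) interference channel maximizes its own energy efficiency (EE) within a power budget. For direct channels of full column rank and a sufficiently large budget, Pan \emph{et al.} gave a weak-interference condition for the Nash equilibrium (NE) to be unique and for asynchronous best responses to converge to it. We give a short proof of both statements under the same condition, with an explicit meaning for ``sufficiently large'': with unit noise and $M$ transmit antennas, it is enough that the budget times the squared spectral norm of each direct channel be at least $\sqrt M$. The proof writes the best response as a projection onto the fixed strategy set and never differentiates it. It also yields a second sufficient condition that is valid for every budget. Finally, a four-link example shows that the largeness assumption cannot be dropped, nor replaced by the requirement that no link exhaust its budget.
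\end{abstract}

\section{Introduction}

Energy efficiency, the rate delivered per unit of consumed power, is a basic design criterion for wireless networks. When several links share a band without a coordinator, each can measure its interference and choose the transmit covariance matrix that is most efficient for itself. This defines a noncooperative game. Its outcome is predictable if the NE is unique and is reached whatever the order of the updates.

The main result of Pan \emph{et al.} \cite[Theorems 2 and 3]{Pan} is a condition on the channel matrices for these two properties. The difficulty is that the best response is a water-filling solution in which the eigenvectors, the active streams, the water level and the total power all vary with the interference. This paper handles all four with one projection formula and two elementary estimates.

\subsection{Related Work}

For rate maximization, Scutari, Palomar and Barbarossa \cite{Scutari} interpreted MIMO water-filling as a projection onto the matrices of a given trace, and used the nonexpansiveness of projections to prove uniqueness. For tall channels they developed a mean-value theorem for matrix functions. The use of a projection in our proof is their idea.

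EE games on parallel channels were studied in \cite{Miao,Stupia,Bacci}. In particular, \cite{Stupia} describes the best response as a projection onto a set that depends on the opponents, and \cite{Bacci} gives a contraction condition that accounts for the varying water level. The closest later work on the MIMO game is by Thiran, Stupia and Vandendorpe \cite{Thiran}. They project onto the matrices whose trace is the optimal power, again a moving set. Their uniqueness criteria \cite[Propositions 3 and 4]{Thiran} assume a Lipschitz bound on that power, a hypothesis they describe as hard to check.

The only proof of the condition of \cite{Pan} known to us is the original one. It sets the gradient of the EE to zero, differentiates this equation implicitly, bounds the resulting Kronecker products and applies the mean-value theorem of \cite{Scutari}. It has two gaps. The zero-gradient equation presupposes that all streams are active, which a large budget does not ensure. Also, the optimal EE is held constant during the differentiation, although it depends on the interference. We use no result of \cite{Pan}.

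\subsection{Contributions}

\begin{enumerate}
\item We prove the uniqueness and convergence theorems of \cite{Pan}, for direct channels of full column rank, with the original constant and an explicit threshold on the budget (Theorems \ref{thm:unique} and \ref{thm:conv}). The simplification comes from parametrizing the best response by the optimal \emph{value} of the EE instead of the optimal power. The set onto which we project is then fixed, and the parameter is controlled by comparing objective functions. Inactive streams and binding budgets need no separate analysis.
\item The same proof gives a condition that is valid for every budget. Above the threshold it is implied by the original condition.
\item The statement in \cite{Pan} does not quantify ``sufficiently large'', and the surrounding text describes it as meaning that each link uses only part of its budget at the NE. We do not prove the theorem under that reading, because it is then false (Proposition \ref{prop:example}). The example is not needed for the proofs of the theorems.
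\end{enumerate}

Section \ref{sec:model} defines the game. Sections \ref{sec:unique} and \ref{sec:alg} treat uniqueness and convergence, Section \ref{sec:power} discusses the budget, and Section \ref{sec:concl} concludes.

\emph{Notations:} $A^*$ and $A^H$ are the conjugate and the conjugate transpose of $A$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$, the spectral radius is $\rho(\cdot)$, and $\preceq$ is the semidefinite order. Hermitian matrices carry the inner product $\tr(AB)$.

\section{System Model and Problem Formulation}\label{sec:model}

There are $K\ge2$ links, each with $M$ transmit and $N$ receive antennas. The channel from transmitter $j$ to receiver $k$ is $H_{j,k}\in\mathbb C^{N\times M}$, and the noise covariance is $I$. Given a budget $P_T>0$, link $k$ chooses $Q_k$ from the compact convex set
\[
\W=\{Q\in\mathbb C^{M\times M}: Q\succeq0,\ \tr Q\le P_T\}.
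\]
Write $Q_{-k}=(Q_j)_{j\ne k}$. The interference-plus-noise covariance and the rate of link $k$ are
\[
R_k=I+\sum_{j\ne k}H_{j,k}Q_jH_{j,k}^H,\qquad
C_k=\ln\det\bigl(I+H_{k,k}^HR_k^{-1}H_{k,k}Q_k\bigr).
\]
With circuit power $P_C>0$, the game is
\[
(\mathcal G):\qquad \max_{Q_k\in\W}\ \frac{C_k}{\tr Q_k+P_C},\qquad k=1,\dots,K.
\]
The base of the logarithm does not affect the maximizers. A maximizer for given $Q_{-k}$ is a \emph{best response}, and a NE is a profile in which every $Q_k$ is a best response.

Except where stated, each $H_{k,k}$ has full column rank. Define
\begin{gather*}
T_k=\Bigl(I+P_T\sum_{j=1}^KH_{j,k}H_{j,k}^H\Bigr)^{-1},\qquad
L_k=\frac1{\lambda_{\min}(H_{k,k}^HT_kH_{k,k})},\\
h_k=\rho(H_{k,k}^HH_{k,k}),\qquad
D_k=\bigl\|\,[H_{j,k}^*\otimes H_{j,k}]_{j\ne k}\,\bigr\|_2,
\end{gather*}
where the Kronecker products are placed side by side. This block row represents the linear map $Q_{-k}\mapsto R_k-I$ after vectorization. Hence, for any two profiles,
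\begin{equation}\label{eq:D}
\|R_k-R_k'\|_F\le D_k\sqrt{K-1}\,\max_j\|Q_j-Q_j'\|_F .
\end{equation}
The constant of \cite[Theorem 2]{Pan}, and the one that our proof produces, are respectively
\[
\alpha_k=h_kL_k^2D_k,\qquad \gamma_k=(1+\sqrt M)L_kD_k .
\]

\section{Existence and Uniqueness of the NE}\label{sec:unique}

\subsection{Properties of the Best Response}

Fix a link $k$ and its opponents' strategies, and drop the index $k$, so that $H=H_{k,k}$. Let $\eta>0$ be the largest EE that the link can attain, and put
\[
X=(H^HR^{-1}H)^{-1},\qquad w=\min\{1/\eta,\,L\}.
\]
Let $\Pi$ be the projection onto $\W$ in the Frobenius norm. We use two standard facts: $\Pi$ is nonexpansive, and $Q\in\W$ equals $\Pi(A)$ if and only if $\tr[(Q-A)(S-Q)]\ge0$ for all $S\in\W$.

\begin{lemma}\label{lem:proj}
We have
\begin{equation}\label{eq:X}
h^{-1}I\preceq X\preceq(L-P_T)I .
\end{equation}
The best response is unique and equals $F(Q_{-k})=\Pi(wI-X)$.
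\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:proj}.
\end{IEEEproof}

Capping $w$ at $L$ leaves the projection unchanged, but it gives both ingredients of the formula the same Lipschitz bound.

\begin{lemma}\label{lem:lip}
Let $(R,X,w)$ and $(R',X',w')$ arise from two feasible choices of $Q_{-k}$, and let $\delta=\|R-R'\|_F$. Then
\[
|w-w'|\le L\delta,\qquad \|X-X'\|_F\le L\delta .
\]
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:lip}.
\end{IEEEproof}

\subsection{Uniqueness of NE}

1) \emph{Direct channels of full column rank}

\begin{theorem}\label{thm:unique}
Let every $H_{k,k}$ have full column rank. Game $\mathcal G$ has exactly one NE under either of the following conditions:
\begin{enumerate}
\item[(a)] $P_T\ge\sqrt M/h_k$ and $\alpha_k<1/\sqrt{K-1}$ for all $k$;
\item[(b)] $\gamma_k<1/\sqrt{K-1}$ for all $k$, with $P_T>0$ arbitrary.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
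By \eqref{eq:X}, $h_kL_k\ge1+h_kP_T$. Under (a) this is at least $1+\sqrt M$, so $\gamma_k\le\alpha_k$ and (b) holds.

Assume (b), and set $\beta=\sqrt{K-1}\max_k\gamma_k<1$. Lemmas \ref{lem:proj} and \ref{lem:lip}, the nonexpansiveness of $\Pi$, and \eqref{eq:D} give
\begin{align}
\|F_k(Q_{-k})-F_k(Q_{-k}')\|_F
&\le\sqrt M\,|w-w'|+\|X-X'\|_F\notag\\
&\le(1+\sqrt M)L_k\|R_k-R_k'\|_F\notag\\
&\le\beta\max_j\|Q_j-Q_j'\|_F.\label{eq:contr}
\end{align}
Thus $(F_1,\dots,F_K)$ is a contraction of the closed set $\W^K$ in the norm $\max_j\|Q_j\|_F$. By Banach's theorem it has exactly one fixed point, and its fixed points are the equilibria.
\end{IEEEproof}

Part (a) is Theorem 2 of \cite{Pan}, with an explicit threshold on $P_T$.

2) \emph{Nonzero direct channels of arbitrary rank}

The reduction used in \cite{Scutari,Pan} applies unchanged. Let the columns of $V_k$ be an orthonormal basis of the range of $H_{k,k}^H$. Replacing $Q_k$ by $V_kV_k^HQ_kV_kV_k^H$ preserves $C_k$, and it strictly lowers the trace unless it leaves $Q_k$ unchanged. Since the optimal EE is positive, every best response has the form $V_k\bar Q_kV_k^H$.

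The equilibria therefore correspond to those of the game with channels $H_{j,k}V_j$, whose direct channels have full column rank. Our proofs do not need the links to have equally many antennas. So Theorem \ref{thm:unique} holds with the constants computed from these channels, and with $\operatorname{rank}H_{k,k}$ in place of $M$ for link $k$.

\section{Convergence of the Asynchronous Algorithm}\label{sec:alg}

The algorithm of \cite{Pan} is the totally asynchronous iteration \cite{Bertsekas} of the best-response map, which we take to be computed exactly. Link $k$ updates at an infinite set of times $\mathcal T^k\subseteq\{0,1,2,\dots\}$. At time $t\in\mathcal T^k$ it sees the strategy that link $j$ held at time $\tau_j^k(t)\in\{0,\dots,t\}$, where $\tau_j^k(t)\to\infty$ as $t\to\infty$ in $\mathcal T^k$. Thus
\[
Q_k(t+1)=
\begin{cases}
F_k\bigl((Q_j(\tau_j^k(t)))_{j\ne k}\bigr),&t\in\mathcal T^k,\\
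Q_k(t),&t\notin\mathcal T^k.
\end{cases}
\]

\begin{theorem}\label{thm:conv}
Under the hypotheses of Theorem \ref{thm:unique}, with either (a) or (b), the iterates converge to the unique NE $Q^\star$ for every starting point in $\W^K$ and every such schedule.
\end{theorem}
\begin{IEEEproof}
Let $E=\max_j\limsup_{t}\|Q_j(t)-Q_j^\star\|_F$, which is finite since $\W$ is bounded. By \eqref{eq:contr} and $\tau_j^k(t)\to\infty$, the upper limit of $\|Q_k(t+1)-Q_k^\star\|_F$ along $\mathcal T^k$ is at most $\beta E$. The set $\mathcal T^k$ is infinite and $Q_k$ is constant between updates, so the same bound holds along all times. Hence $E\le\beta E$, and $E=0$.
\end{IEEEproof}

Case (a) is Theorem 3 of \cite{Pan}. The proof involves only large $t$, so it also covers nonzero direct channels of arbitrary rank: once every link has updated, all iterates lie in the reduced game.

\section{Role of the Maximum Transmit Power}\label{sec:power}

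By \eqref{eq:X}, $\alpha_k\ge h_kD_kP_T^2$. For fixed channels with nonzero interference, the condition on $\alpha_k$ therefore fails when $P_T$ is very large, and an unspecified threshold could make the theorem empty. The threshold in (a) depends only on the direct channels. For every budget above it, (a) holds whenever the cross channels are weak enough.

Some lower bound on the budget is necessary, and a slack power constraint is no substitute for it.

\begin{proposition}\label{prop:example}
Let $K=4$, $M=N=2$ and $P_T\ge30$. There are channels with nonsingular $H_{k,k}$, and a circuit power $P_C>0$, such that:
\begin{enumerate}
\item $\alpha_k<1/\sqrt{K-1}$ for all $k$;
\item every best response to feasible strategies has trace less than $27$;
\item $\mathcal G$ has two distinct NEs, both consisting of positive definite matrices.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:example}.
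\end{IEEEproof}

In the example $h_kP_T$ is small, so (a) does not apply. The gradient of each link's EE does vanish at both equilibria. Thus the variation of the optimal EE, which is our term $\sqrt M\,|w-w'|$, cannot be ignored even when the zero-gradient equation holds at the equilibria.

\section{Conclusion}\label{sec:concl}

For direct channels of full column rank, the energy-efficient best response is the projection of $wI-X$ onto the strategy set, and both $w$ and $X$ are Lipschitz in the interference covariance. This proves the uniqueness and convergence theorems of \cite{Pan} whenever $P_T\min_kh_k\ge\sqrt M$, and gives a condition valid for all budgets. Some threshold is needed for the original condition, though we do not claim that $\sqrt M$ is the smallest one.

\appendices

\section{Proof of Lemma \ref{lem:proj}}\label{app:proj}

Since $R\succeq I$, we have $X^{-1}\preceq H^HH\preceq hI$. Since every $Q_j\preceq P_TI$, we have $R+P_THH^H\preceq T^{-1}$. The matrix inversion lemma then gives
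\[
(X+P_TI)^{-1}=H^H(R+P_THH^H)^{-1}H\succeq H^HTH\succeq L^{-1}I .
\]
This proves \eqref{eq:X}.

The rate of a strategy $S$ is $C(S)=\ln\det(X+S)-\ln\det X$. A best response $Q$ exists by compactness. As in Dinkelbach's method \cite{Dinkelbach}, $Q$ maximizes the concave function $C(S)-\eta(\tr S+P_C)$ over $\W$, because this function is nonpositive on $\W$ and zero at $Q$. The set $\W$ has a strictly feasible point, so the Karush--Kuhn--Tucker conditions \cite[Sec.~5.9]{Boyd} give $Z\succeq0$ and $\nu\ge0$ with
\[
(X+Q)^{-1}+Z=(\eta+\nu)I,\qquad ZQ=0,\qquad \nu(P_T-\tr Q)=0 .
\]
Put $\mu=1/(\eta+\nu)$. Then $(X+Q)^{-1}\preceq I/\mu$ and $(X+Q)^{-1}Q=Q/\mu$, that is,
\begin{equation}\label{eq:Y}
Y:=X+Q-\mu I\succeq0,\qquad YQ=0 .
\end{equation}
By \eqref{eq:X}, $\mu I\preceq X+Q\preceq LI$. Also $\mu\le1/\eta$, with equality if $\tr Q<P_T$. Hence $\mu\le w$, with equality if $\tr Q<P_T$. For every $S\in\W$ it follows that
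\[
\tr[(Q-(wI-X))(S-Q)]=\tr(YS)+(w-\mu)(P_T-\tr S)\ge0 .
\]
Therefore $Q=\Pi(wI-X)$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:lip}}\label{app:lip}

The first estimate is a monotonicity and scaling argument of the kind introduced in power control by Yates \cite{Yates}. Since $R\succeq I$, we have $R'\preceq R+\delta I\preceq(1+\delta)R$. So, for any $S\in\W$, each eigenvalue of $S^{1/2}H^HR'^{-1}HS^{1/2}$ is at least $1/(1+\delta)$ times the corresponding eigenvalue of $S^{1/2}H^HR^{-1}HS^{1/2}$. By concavity,
\[
\ln\Bigl(1+\frac{x}{1+\delta}\Bigr)\ge\frac{\ln(1+x)}{1+\delta}\qquad(x\ge0).
\]
Thus the rate of $S$ under $R'$ is at least $1/(1+\delta)$ times its rate under $R$, and $\eta'\ge\eta/(1+\delta)$. Consequently $w'\le(1+\delta)w\le w+L\delta$. Exchanging $R$ and $R'$ gives $|w-w'|\le L\delta$.

For the second estimate, take the generalized least-squares left inverses of $H$, namely $B=XH^HR^{-1}$ and $B'=X'H^HR'^{-1}$. From $BH=B'H=I$, $BR=XH^H$ and $R'B'^H=HX'$ we obtain
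\[
X-X'=B(R-R')B'^H .
\]
Moreover $BB^H\preceq BRB^H=X\preceq LI$, and likewise for $B'$. Hence $\|X-X'\|_F\le\|B\|_2\,\delta\,\|B'\|_2\le L\delta$. \hfill$\Box$

\section{Proof of Proposition \ref{prop:example}}\label{app:example}

For $0\preceq S\prec\mu I$ define
\[
\Phi_\mu(S)=-\mu\ln\det(I-S/\mu)-\tr S=\sum_{m\ge2}\frac{\tr S^m}{m\,\mu^{m-1}} .
\]
We need two observations about a single link.

(i) \emph{If $S\in\W$, $X+S=\mu I$ and $\Phi_\mu(S)=P_C$, then $S$ is the best response.} Indeed, the concave function $Q\mapsto C(Q)-(\tr Q+P_C)/\mu$ has value zero and gradient zero at $S$. So $S$ attains the EE $1/\mu$, and no strategy does better.

(ii) \emph{Every best response $Q$ satisfies $\|Q\|_F^2\le2LP_C$.} Take $\mu\le\min\{1/\eta,L\}$ from Appendix \ref{app:proj}. By \eqref{eq:Y}, $X$ and $Q$ commute, and $X=\mu I-Q$ on the range of $Q$. Hence $Q\prec\mu I$ and $C(Q)=-\ln\det(I-Q/\mu)$, so
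\[
\frac{\|Q\|_F^2}{2L}\le\Phi_\mu(Q)=\mu C(Q)-\tr Q\le\frac{C(Q)}{\eta}-\tr Q=P_C .
\]

\subsection{Construction}

Fix $P_T\ge30$ and let $n$ be large. For $s\in[16,18]$ put
\[
S_0=\diag(s+1,\,1),\qquad S_1=\diag(s,\,6).
\]
Both matrices lie in $\W$. As $n\to\infty$,
\[
2n\bigl(\Phi_n(S_0)-\Phi_{n+1}(S_1)\bigr)\to\|S_0\|_F^2-\|S_1\|_F^2=2s-34 .
\]
The limit is negative at $s=16$ and positive at $s=18$. By continuity, for each large $n$ we can choose $s\in[16,18]$ with $\Phi_n(S_0)=\Phi_{n+1}(S_1)$. Let $P_C$ be this common value. Then $P_C>0$ and $2nP_C\le18^2+6^2+o(1)=360+o(1)$.

Group the links into the pairs $\{1,2\}$ and $\{3,4\}$, and let $\bar k$ be the partner of $k$. Let $u_1,u_2$ be the standard basis of $\mathbb C^2$, and set
\[
A=nI-S_0-\tfrac25\diag(1,12)\succ0,\qquad H_{k,k}=A^{-1/2},
\]
\[
H_{\bar k,k}=\sqrt{2/5}\,A^{-1/2}u_1u_2^H,\qquad
H_{j,k}=\sqrt{2/5}\,A^{-1/2}u_2u_2^H\quad(j\ne k,\bar k).
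\]
Then
\begin{equation}\label{eq:Xex}
X_k=A^{1/2}R_kA^{1/2}=A+\tfrac25\diag\Bigl([Q_{\bar k}]_{2,2},\ \sum_{j\ne k,\bar k}[Q_j]_{2,2}\Bigr).
\end{equation}

\subsection{Verification}

Suppose that one pair plays $S_0$ and the other plays $S_1$. By \eqref{eq:Xex}, a link playing $S_0$ sees
\[
X_k=A+\tfrac25\diag(1,12)=nI-S_0,
\]
and a link playing $S_1$ sees
\[
X_k=A+\tfrac25\diag(6,2)=nI-S_0+\diag(2,-4)=(n+1)I-S_1 .
\]
By (i), both $(S_0,S_0,S_1,S_1)$ and $(S_1,S_1,S_0,S_0)$ are NEs. This is claim 3.

As $n\to\infty$, we have $A/n\to I$ and all channels tend to zero, so $T_k\to I$. Therefore $nh_k\to1$ and $L_k/n\to1$. By \eqref{eq:Xex}, the norm of the map $Q_{-k}\mapsto R_k-I$ is
\[
D_k=\tfrac25\max\bigl\{1/[A]_{1,1},\ \sqrt2/[A]_{2,2}\bigr\}.
\]
Thus $\alpha_k^2\to8/25<1/3$, which gives claim 1 for large $n$.

Finally, by (ii), every best response satisfies
\[
(\tr Q)^2\le2\|Q\|_F^2\le4L_kP_C\le720+o(1)<27^2
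\]
for large $n$. This is claim 2. \hfill$\Box$

\end{document}
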